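# Phantom Sources and the Resolution Limit of Infection Sequence Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a regular tree, the node from which an observed infection can be generated in the most ways is typically a bounded distance from the true source. Luo, Tay and Leng proposed to locate two sources, and to decide whether there are one or two, by maximizing the same count over pairs of nodes. We determine what this estimator finds on the $d$-regular tree, $d\ge3$, as the number $n$ of infected nodes grows. If there is one source, it invents a second at distance about $\frac{d-1}{d-2}\log n$. If there are two, it has a sharp resolution limit at separation $\big(128(d-1)(d-2)^{-3}\log n\big)^{1/4}$: above this it locates both within a bounded error, and below it returns a phantom. We then show that weighting by any positive power of the region sizes removes the limit. The resulting $O(n\log n)$ algorithm locates both sources and the boundary between their regions within a bounded error. Finally, exact maximum likelihood has no phantoms on regular trees, but does have them on Galton–Watson trees whose mean degree exceeds the minimum degree by more than two.

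## I. Introduction

When a disease, a computer virus or a rumor is discovered after it has spread, an investigator needs to know whether it was introduced once or several times. Often the only evidence is a snapshot of the infected nodes and their connections. Missing a source leaves an entry point open, while reporting one that does not exist directs the investigation to an innocent node.

For one source, a standard method counts the orders in which the snapshot could have been infected from each candidate, and picks the largest count. On regular trees its error stays bounded as the infection grows. We ask whether the two-source count inherits this guarantee. It does not, because a large snapshot contains small accidental structures near its edge that outscore a real second source.

### A. Related Works

Shah and Zaman [2] introduced the one-source count and showed that it gives the maximum likelihood (ML) estimator on regular trees. They extended its guarantees to random trees in [3]. Fuchs and Yu [4] studied it through increasing trees, whose standard enumeration we use in Lemma 2. Khim and Loh [5], building on [6], obtained confidence sets of size independent of $n$. These results all concern one source.

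Luo, Tay and Leng [1] introduced the two-source count and the $O(n^2)$ Two Source Estimation (TSE) algorithm that maximizes it. On a class of polynomially growing trees, they showed that a modified count returns the true pair when there are two sources, and two adjacent nodes when there is one. Their heuristic for an unknown number of sources, called MSEP, therefore merges two regions whenever TSE returns nearby nodes. For regular trees their evidence is by simulation. Spencer and Srikant [7] showed that two sources cannot be localized on a line. Multiple Jordan centers are studied in [8] under a different criterion, the most likely infection path. We know of no earlier asymptotic analysis of the two-source count on regular trees of degree at least three, and of no two-source error bound there that is independent of $n$.

The failure we find resembles Hartigan's observation [9] that the likelihood ratio for two Gaussian components against one diverges. Our remedy is the analogue of the penalty on small mixture weights of Chen, Chen and Kalbfleisch [10]. Our proofs do not use these results.

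### B. Our Contributions

(i) We give a closed form for the two-source count, which [1] computes by recursion.

(ii) With one source on a regular tree, we show that the count selects a phantom second source, and we find its distance and its margin of victory.

(iii) With two sources, we find the resolution limit of the count, including its constant.

(iv) We give a faster estimator with bounded error for both sources and for the boundary between their regions. It also decides between one source and two once the separation exceeds a constant.

(v) We show that exact ML avoids phantoms on regular trees, but not on sufficiently irregular random trees.

Section II sets up the problem. Section III treats regular trees, Section IV treats random trees, and Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

We use the susceptible-infected model of [1], [2] on an infinite tree $G$. An infected node stays infected, and transmits along each edge after an independent exponential time of rate 1. The sources are $S^*=\{s_1,s_2\}$, at distance $L$. The case $L=0$ is that of a single source $s$. We observe the subgraph $G_n$ on the first $n$ infected nodes. The **infection region** of a source consists of the nodes whose chain of transmissions starts there.

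An **infection sequence** for a set $S$ is an ordering of $G_n\setminus S$ in which each node has a neighbor that lies in $S$ or comes earlier. Let $C(S\mid G_n)$ be the number of these, and let $P(G_n\mid S)$ be the likelihood. We study
$$\hat S\in\arg\max_{|S|=2}C(S\mid G_n),\qquad \hat S_{\rm ML}\in\arg\max_{|S|\le2}P(G_n\mid S),$$
with ties broken arbitrarily. The first is the output of TSE. The following assumptions hold except in Section IV.

**Assumption 1.** $G$ is $d$-regular with $d\ge3$. We put $\alpha=d-2$, $\beta=1/\alpha$ and $\lambda=1+\beta$.

**Assumption 2.** $L=L(n)\le b_0\log n$ for a fixed $b_0<2\beta$.

The two infections meet at about time $L/2$, and the snapshot is taken at about time $\beta\log n$. Assumption 2 thus asks that they meet in time for $G_n$ to be connected.

The **spine** is the path $s_1=x_0,\dots,x_L=s_2$, with edges $f_i=(x_{i-1},x_i)$. Deleting its nodes splits $G$ into **branches**, each rooted at its node next to the spine. An **end branch** is one attached to a source. The size of a branch is its number of infected nodes.

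| Symbol | Definition |
|---|---|
| $\rho(u,v)$ | path from $u$ to $v$ |
| $\lvert v\rvert$ | distance from $v$ to the spine |
| $T_w$, $h(w)$ | infected subtree rooted at an off-spine node $w$, and its size |
| $f_w$ | edge from $w$ to its parent |
| $J(v)$ | set of values of $h$ on the path from the root of $v$'s branch to $v$ |
| $N_i$ | 1 plus the total size of the branches at $x_i$ |
| $i^*$ | $\min(i,L-i)$ |
| $f_I$ | edge between the two true regions, when $L\ge1$ |
| $\Delta_n$ | $\sqrt{8\lambda\log n}$ |

Logarithms are natural. "W.h.p." means with probability tending to one, and $X_n=O_P(a_n)$ means that $X_n/a_n$ is tight. The positive constants $K$ and $c$ may change from line to line, but do not depend on $n$ or $L$.

For a finite tree $A$ rooted at $u$, let $R(u\mid A)$ be the product of the reciprocal subtree sizes of its non-root nodes. We use two facts from [2]. First,
$$C(u\mid A)=(|A|-1)!\,R(u\mid A).\tag{1}$$
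Second, if $u'$ is a neighbor of $u$ and $a$ nodes lie on the $u'$ side of their edge, then
$$R(u'\mid A)=\frac{a}{|A|-a}\,R(u\mid A).\tag{2}$$
In particular, $R(\cdot\mid A)$ is maximized at a centroid of $A$.

## III. Identifying Two Sources and Their Regions in Regular Trees

### A. A Closed Form for the Count

An edge $f$ of $\rho(u,v)$, which we call a **cut**, splits the tree $G_n$ into parts $A\ni u$ and $B\ni v$. Put $W(u,v,f)=R(u\mid A)R(v\mid B)$. The following is proved in Appendix A.

**Lemma 1.** *Let $\chi=1$ if $u$ and $v$ are adjacent, and $\chi=1/2$ otherwise. Then*
$$C(u,v\mid G_n)=\chi\,(n-2)!\sum_{f\in\rho(u,v)}W(u,v,f).\tag{3}$$
*Let $j_1>\dots>j_r$ be the numbers of nodes on the $v$ side of the successive edges of $\rho(u,v)$. For the $i$th edge $f$,*
$$\frac{W(u,v,f)}{R(u\mid G_n)}=j_i\prod_{l\ne i}\frac{j_l}{|j_l-j_i|}.\tag{4}$$

For an off-spine node $w$ and $v\in T_w$, define
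$$\Pi(w,v)=\prod_{j\in J(v)\setminus\{h(w)\}}\frac{j}{|j-h(w)|},\qquad Q(w,v)=\frac{h(w)}{n}\,\Pi(w,v).$$
If the branch of $w$ is attached at the spine node $x$, then (4) reads
$$W(x,v,f_w)=n\,R(x\mid G_n)\,Q(w,v).\tag{5}$$

### B. Phantom Sources

A second source with a small region pays a factor of about $1/n$ in $Q$. It earns a large $\Pi$ if many subtree sizes on its path are nearly equal. We show that the best such path earns slightly more than $n$. The next three lemmas are proved in Appendices B–D.

**Lemma 2.** *Given that the spine is infected, and given the branch sizes, the infected parts of the branches are independent. One of size $m$ has law $\mu_m(T)\propto\prod_{y\in T}h(y)^{-1}$. Under $\mu_m$, for $m>j_1>\dots>j_r\ge1$,*
$$\mathbb E\,\#\{v:J(v)=\{m,j_1,\dots,j_r\}\}=\frac{\phi(j_r)}{\phi(m)}\prod_{i=1}^r\frac{\lambda}{j_i},\tag{6}$$
*where $\phi(j)=\Gamma(j+\beta)/\Gamma(j)$ is increasing and of order $j^\beta$.*

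Summing (6) gives, for $0<a<1$,
$$\mathbb E\,\#\{v:|v|=r+1,\ h(v)\ge am\}\le\frac{\big(\lambda(1+\log(1/a))\big)^r}{r!}.\tag{7}$$

**Lemma 3.** *Let the sums below run over all off-spine $w$ and all $v\in T_w$.*

*(a) With $\epsilon=\sqrt{2\lambda/\log n}$, w.h.p.*
$$\sum Q(w,v)\exp\Big(\frac\epsilon2\big||v|-\lambda\log n\big|\Big)\le e^{\Delta_n}(\log n)^4 .$$

*(b) For each $\gamma>0$ there is $\zeta\in(1,2)$ with $\sum (h(w)/n)^\gamma\, Q(w,v)\,\zeta^{|v|}=O_P(1)$.*

**Lemma 4.** *There is a constant $K$ such that, under $\mu_m$, w.h.p. as $m\to\infty$,*
$$\max_{w,\;v\in T_w}h(w)\Pi(w,v)\ge m\,e^{\Delta_m}(\log m)^{-K}.$$

These matching bounds give our first main result, proved in Appendix F.

**Theorem 1.** *Suppose there is a single source $s$. Then*
$$\log\frac{C(\hat S\mid G_n)}{C(s\mid G_n)}=\sqrt{\frac{8(d-1)}{d-2}\log n}+O_P(\log\log n).$$
*The nodes of $\hat S$ can be labelled $\hat u,\hat v$ so that*
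$$\operatorname{dist}(\hat u,s)=O_P(1),\qquad \operatorname{dist}(\hat v,s)=\frac{d-1}{d-2}\log n+O_P\big(\sqrt{\log n}\,\log\log n\big).$$

When at most two sources are allowed, MSEP reports one source exactly when $\operatorname{dist}(\hat u,\hat v)$ is below a fixed threshold. By Theorem 1, it w.h.p. reports two sources when there is only one.

### C. The Resolution Limit

Two real sources leave a signature: the sizes $N_i$ fall geometrically from each source toward the meeting point. Appendix E proves the following.

**Lemma 5.** *Fix $\eta>0$. The $O_P(1)$ terms below are uniform in $i$.*

*(a) W.h.p. $G_n$ is connected. Each end branch has size at least $n/O_P(1)$.*

*(b) $\big|\log(n/N_i)-\alpha i^*\big|\le\eta i^*+O_P(1)$.*

*(c) If $L\ge1$, then $I-1$ is Binomial$(L-1,1/2)$, and*
$$\big|\log(N_i/N_I)-\alpha|i-I|\big|\le\eta|i-I|+O_P(1).$$

This signature raises the logarithm of the count by about $\alpha L^2/4$, while a phantom raises it by $\Delta_n$. The two are equal when $L$ is
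$$L_n^*=\left(\frac{128(d-1)}{(d-2)^3}\log n\right)^{1/4}.$$

**Theorem 2.** *Fix $\eta\in(0,1)$. The nodes of $\hat S$ can be labelled $\hat u,\hat v$ so that the following hold.*

*(a) If $L\le(1-\eta)L_n^*$, then $\operatorname{dist}(\hat v,S^*)=\lambda\log n+O_P((\log n)^{3/4})$.*

*(b) If $L\ge(1+\eta)L_n^*$, then $\operatorname{dist}(\hat u,s_1)+\operatorname{dist}(\hat v,s_2)=O_P(1)$.*

The proof is in Appendix F. Every fixed pair of sources eventually falls under (a). Also, $\lambda\ge2\beta$, so the phantom pair of Theorem 1 is farther apart than any real pair allowed by Assumption 2. A merging threshold large enough to remove the phantom would therefore merge every resolved pair as well.

### D. A Weighted Count Without a Resolution Limit

Fix $\gamma>0$. We propose to maximize $(|A||B|)^\gamma\,W(u,v,f)$ jointly over the pair and the cut.

**Algorithm 1: Weighted Cut Estimation**

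1. For each edge $f$ of $G_n$, find centroids $u$ and $v$ of its two sides $A$ and $B$.
2. Compute $(|A||B|)^\gamma R(u\mid A)R(v\mid B)$.
3. Return a maximizing triple $(\tilde u,\tilde v,\tilde f)$. The two sides of $\tilde f$ are the estimated regions.

The message passing of [1, Algorithm 1] gives, in $O(n)$ arithmetic operations, the size of each side of each edge and its value of $R$ at the endpoint. From that endpoint we walk to the centroid, updating by (2). By (7) with $a=1/n$, the diameter of $G_n$ is w.h.p. $O(\log n)$. The algorithm therefore uses $O(n\log n)$ operations w.h.p. Its accuracy is proved in Appendix G.

**Theorem 3.** *For every $\gamma>0$ and every sequence $L(n)\ge0$ satisfying Assumption 2, the outputs can be labelled so that*
$$\operatorname{dist}(\tilde u,s_1)+\operatorname{dist}(\tilde v,s_2)=O_P(1).$$
*If $L\ge1$, the distance from $\tilde f$ to the true boundary $f_I$ is also $O_P(1)$.*

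Since the sequence $L(n)$ is arbitrary, the bound is uniform. For each $\delta>0$ there is $K_\delta$ such that, for large $n$ and all allowed $L$, the total source error is at most $K_\delta$ with probability at least $1-\delta$. This gives confidence sets of size independent of $n$ and $L$. Declaring two sources when $\operatorname{dist}(\tilde u,\tilde v)>K_\delta$ is correct with the same probability, both for $L=0$ and for $L>2K_\delta$.

The regions also improve on the Voronoi partition used in [1]. By Lemma 5(c), the Voronoi boundary is off by order $\sqrt L$ even when the true sources are known. It is exactly right with probability $O(L^{-1/2})$, whereas a random edge near $\tilde f$ is exactly right with probability bounded below. Hence, for large $L$, the Voronoi partition is not in general the most probable partition given $S^*$ and $G_n$. This corrects [1, Theorem 1], whose proof uses the law of the infection on the connecting paths without conditioning on the subtrees attached to them.

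### E. Exact Maximum Likelihood

The count gives all sequences equal weight. The likelihood discounts a sequence by a factor of order $M^{-2\beta}$ if its two clusters merge at step $M$. A phantom merges late, so this discount acts like the weight in Algorithm 1. Appendix H proves the following.

**Theorem 4.** *For every fixed $L\ge0$, each node of $\hat S_{\rm ML}$ is at distance $O_P(1)$ from $S^*$.*

## IV. Phantom Sources in Random Trees

On irregular trees, phantoms are stronger, and the exact likelihood need not suppress them. Let $G$ be a Galton–Watson tree whose degrees are independent copies of a bounded random variable $D\ge3$. Let $d_0$ be the smallest possible degree. The root $s$ is the only source. Probabilities refer to both the tree and the infection, and the likelihood is computed with $G$ known.

**Theorem 5.** *For every $\eta>0$, w.h.p.*
$$\max_v\frac{C(s,v\mid G_n)}{C(s\mid G_n)}\ge n^{\frac{\mathbb ED-d_0}{d_0-2}-\eta},\qquad \max_v\frac{P(G_n\mid s,v)}{P(G_n\mid s)}\ge n^{1-\frac{d_0}{\mathbb ED-2}-\eta}.$$
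*If $D$ is not constant, then $\max_{v\in\hat S}\operatorname{dist}(v,s)\to\infty$ in probability. If $\mathbb ED>d_0+2$, the same holds for $\hat S_{\rm ML}$.*

The proof is in Appendix I. For example, exact ML produces a phantom when the degrees are 3 and 8 with equal probability. Together with Theorem 1, the result shows that the count produces one for every degree distribution in this class.

## V. Conclusion

On regular trees, the two-source count resolves two sources only beyond a separation of order $(\log n)^{1/4}$. A small weight on region sizes removes this limit and also recovers the regions. Our results are asymptotic and have no explicit threshold in $n$, so they do not contradict the simulations with 500 nodes in [1].

We have not treated three or more sources, or exact ML with growing $L$. We also do not know whether exact ML has bounded error on all the random trees of Section IV with $\mathbb ED<d_0+2$. Theorem 4 proves this only for constant degree.

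## Appendix A: Proof of Lemma 1

Call an ordering of $G_n\setminus\{u,v\}$ *compatible* with $f$ if its restrictions to $A$ and $B$ are infection sequences from $u$ and from $v$. By (1), the number of such orderings is
$$\binom{n-2}{|A|-1}C(u\mid A)\,C(v\mid B)=(n-2)!\,W(u,v,f),$$
and each is an infection sequence for $\{u,v\}$.

Conversely, an infection sequence fills $\rho(u,v)$ inward from both ends, and places every other node after its neighbor toward the path. It is therefore compatible with exactly the two path edges at the interior node infected last. If there is no interior node, it is compatible with the only edge. This proves (3).

Write the path as $u=y_0,\dots,y_r=v$. Nodes off the path have the same subtrees in $W$ as in $R(u\mid G_n)$. In the latter, $y_l$ has subtree size $j_l$. In $W$, it has size $j_l-j_i$ for $1\le l<i$ and size $j_i-j_{l+1}$ for $i\le l<r$, while $y_r$ is a root. This proves (4). ∎

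## Appendix B: Proof of Lemma 2

Once its spine node is infected, a branch of size $j$ has $1+\alpha j$ susceptible edges, whatever its shape. Its sequence of shapes is therefore independent of its jump times and of everything outside it, and all growth orders are equally likely. By (1), the shape at size $m$ has law $\mu_m$, with normalizing constant
$$z_m=\frac1{m!}\prod_{j=0}^{m-1}(1+\alpha j)=[x^m](1-\alpha x)^{-\beta}=\frac{\alpha^m\phi(m)}{m\,\Gamma(\beta)}.$$

Fix one of the root's $d-1$ children. The other $\alpha$ children have joint generating function $(1-\alpha x)^{-1}$. So the expected number of children with subtree size $j\ge1$ is
$$\frac{(d-1)\,z_j\,\alpha^{m-1-j}}{m\,z_m}=\frac\lambda j\cdot\frac{\phi(j)}{\phi(m)}.$$
Given its size, that subtree has law $\mu_j$. Iterating gives (6). ∎

## Appendix C: Proof of Lemma 3

Let $\theta=1-\epsilon\in[1/2,1)$ and $z\in[1/2,2]$, with $\epsilon$ arbitrary for now. Consider a branch of size $m$. Put $p_m(h)=h^{-1}(m/(m-h))^\theta$ for $h<m$, and $p_m(m)=1$. Sum (6) over all sets $J$ containing $m$ and $h$, using $\phi(\min J)\le\phi(h)$. This gives
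$$\mathbb E\sum_{w:h(w)=h}\ \sum_{v\in T_w}z^{|v|}\Pi(w,v)^\theta\le K\Big(\frac hm\Big)^{\beta}p_m(h)\prod_{j<m,\ j\ne h}\Big(1+\frac{\lambda z}{j^{\epsilon}|j-h|^{\theta}}\Big).$$

We bound $\sum_j j^{-\epsilon}|j-h|^{-\theta}$ on three ranges.

- For $j<h$, convexity bounds it by $\int_0^1x^{-\epsilon}(1-x)^{\epsilon-1}dx=\pi/\sin(\pi\epsilon)\le1/\epsilon+2$.
- For $h<j\le2h$, it is at most $h^{-\epsilon}\sum_{a\le h}a^{\epsilon-1}\le1/\epsilon$.
- For $2h<j<m$, it is at most $\sum_{h<a<m}1/a\le\log(m/h)$.

Hence, with $K$ depending only on $d$,
$$\mathbb E\sum_{w:h(w)=h}\ \sum_{v\in T_w}z^{|v|}\Pi(w,v)^\theta\le K\,e^{2\lambda z/\epsilon}\Big(\frac mh\Big)^{\lambda z-\beta}p_m(h).\tag{8}$$

*(a)* Take $\epsilon=\sqrt{2\lambda/\log n}$ and $z_\pm=e^{\pm\epsilon}$. With $h=h(w)$, let
$$\omega=\log h+\big||v|-\lambda\log(n/h)\big|.$$
Since $\lambda\le2$, we have $\omega\ge\frac12\big||v|-\lambda\log n\big|$. Moreover,
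$$Q^\theta e^{\epsilon\omega}\le\sum_\pm (h/n)^\theta\,h^\epsilon\,(n/h)^{\mp\lambda\epsilon}\,z_\pm^{|v|}\,\Pi^\theta .$$

For large $n$, we have $0<\lambda z_\pm-\beta\le1\pm\lambda\epsilon+\lambda\epsilon^2$. Apply (8) and use $m\le n$. The expected contribution of one branch and one value of $h$ is at most
$$K\,e^{2\lambda/\epsilon}\,n^{\epsilon+\lambda\epsilon^2}p_m(h)\le K\,e^{\Delta_n}p_m(h).$$
There are $O(\log n)$ branches, and $\sum_hp_m(h)=O(\log n)$. By Markov's inequality, w.h.p. $\sum Q^\theta e^{\epsilon\omega}\le e^{\Delta_n}(\log n)^3$. Finally, $\sum Qe^{\epsilon\omega}\le(\sum Q^\theta e^{\epsilon\omega})^{1/\theta}$ and $\Delta_n/\theta=\Delta_n+O(1)$. This proves (a).

*(b)* Fix $\theta<1$ and $z\in(1,2)$ close enough to 1 that $\nu=(1+\gamma)\theta-(\lambda z-\beta)>0$. By (8), one branch contributes to $\mathbb E\sum((h/n)^\gamma Q)^\theta z^{|v|}$ at most
$$K(m/n)^{(1+\gamma)\theta}\sum_h(h/m)^\nu p_m(h)\le Km/n.$$
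The last sum is bounded because $x^{\nu-1}(1-x)^{-\theta}$ is integrable on $(0,1)$. Sum over branches, apply Markov's inequality, and raise to the power $1/\theta$. This gives (b) with $\zeta=z$. ∎

## Appendix D: Proof of Lemma 4

Put $\ell=\log m$, $r=\lfloor\sqrt{2\lambda\ell}\rfloor$ and $N=\lceil\exp(10\sqrt\ell\log\ell)\rceil$. We take $m$ large.

*Step 1: many independent subtrees.* By (6), the expected number of nodes with subtree size $j<m$ is
$$\frac{\phi(j)}{\phi(m)}\,\frac\lambda j\prod_{j<i<m}\Big(1+\frac\lambda i\Big)\le\frac{Km}{j^2}.$$
So w.h.p. at most $\ell m/N$ nodes have $h>N$. Deleting them leaves at most $d\ell m/N$ subtrees, called pieces, with total size at least $3m/4$. Pieces smaller than $N/(4d\ell)$ hold at most $m/4$ nodes. Thus at least $m/(2N)$ pieces have size in $[N/(4d\ell),N]$.

Condition on the deleted nodes and on the sizes of all pieces. By the product form of $\mu_m$, the pieces are independent, and one of size $M$ has law $\mu_M$.

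*Step 2: patterns.* Fix a piece with size $M$ in this range, and a number $X\in[\ell-\log N,\,2\ell-1]$. A *pattern* is a set of integers
$$J'=\{h,\ h\pm a_1,\dots,h\pm a_r\},$$
with one sign chosen for each $a_i$, such that
$$\frac M{3r}\le M-h\le\frac{2M}{3r},\qquad 1\le a_1<\dots<a_r\le\frac M{4r},\qquad\prod_i a_i\le M^re^{-X}.$$
Its elements lie in $(M(1-1/r),M)$. It *occurs* if some downward path from the root of the piece has subtree sizes exactly $\{M\}\cup J'$. In that case, let $v$ be the end of the path and $w$ its node of size $h$. Factors of $\Pi$ with $j>h$ exceed 1, so
$$h(w)\Pi(w,v)\ge\tfrac M2(1-1/r)^re^X\ge Me^X/8.\tag{9}$$

The nodes of size greater than $M/2$ form a single path. Hence distinct patterns give disjoint events, and (6) shows that each has probability at least $c(\lambda/M)^{r+1}$.

*Step 3: counting patterns.* Let
$$\mathcal D=\Big\{y\in[r,M/(4r)]^r:\prod_i y_i\le M^re^{-X}\Big\}.$$
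Sort the coordinates of $y\in\mathcal D$, round them down, and subtract $r-i$ from the $i$th smallest. This produces an admissible tuple $(a_i)$, and each tuple has a preimage of volume at most $r!$. So there are at least $\operatorname{vol}(\mathcal D)/r!$ tuples.

Substitute $y_i=Me^{-t_i}/(4r)$, where $0\le t_i\le\bar t=\log(M/(4r^2))$, and put $X'=X-r\log(4r)$. The slab
$$\Big\{t\in[0,\infty)^r:\ X'\le\sum_i t_i\le X'+1\Big\}$$
has volume at least $X'^{\,r-1}/(r-1)!$, and on it the Jacobian is at least $M^re^{-X-1}$. The fraction of the slab with some $t_i>\bar t$ is at most $r(1-\bar t/(2\ell))^{r-1}\le1/2$. Also $X'\ge\ell-K\sqrt\ell\log\ell$, which gives $X'^{\,r-1}\ge\ell^{r-K}$. Therefore
$$\operatorname{vol}(\mathcal D)\ge M^re^{-X}\ell^{\,r-K}/r!.$$

There are at least $M/(4r)$ choices of $h$ and $2^r$ choices of signs. Each pattern arises at most $r+1$ times. So some pattern occurs with probability at least
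$$e^{-X}\,\frac{(2\lambda\ell)^r}{(r!)^2}\,\ell^{-K}\ge e^{\Delta_m-X}\ell^{-K_1}.$$
Here we used $2\lambda\ell\ge r^2$, Stirling's formula and $2r\ge\Delta_m-2$. The constant $K_1$ does not depend on $X$ or $M$.

*Step 4: conclusion.* Take $X=\ell-\log N+\Delta_m-(K_1+1)\log\ell$, which lies in the allowed range. Each piece from Step 1 then contains a pattern with probability at least $\ell N/m$. The probability that none does is at most $e^{-\ell/2}$. Now apply (9) with $M\ge N/(4d\ell)$. ∎

## Appendix E: Proof of Lemma 5

Let $\tau_i$ be the infection time of $x_i$, and let $\bar\tau=\max_i\tau_i$. Throughout, $\eta>0$ may be taken as small as needed.

Measured from $\tau_i$, the time of the $j$th infection in a branch at $x_i$ is a sum of independent exponentials with rates $1+\alpha l$, $0\le l<j$. Its mean is $\beta\log(1+j)+O(1)$, and its variance is bounded. By Doob's $L^2$ inequality, the value $N_i(t)$ at time $t$ satisfies
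$$|\log N_i(t)-\alpha(t-\tau_i)|\le\xi_i\quad\text{for all }t\ge\tau_i,\tag{10}$$
where $\mathbb E\xi_i^2\le K$ and the $\xi_i$ are independent of the process on the spine. The same holds for 1 plus the size of a single branch. For $i_0\in\{0,L,I\}$, Chebyshev's inequality and a union bound give $\xi_i\le\eta|i-i_0|+O_P(1)$ uniformly in $i$.

For $L\ge1$, the interior spine nodes are infected at the first $L-1$ points of a rate-2 Poisson process. Independent fair coins assign each point to the left or the right region. This gives the law of $I$. Extend the process indefinitely, and let $\sigma_j$ and $\sigma'_j$ be its $j$th left and right points, with $\sigma_0=\sigma'_0=0$. These form rate-1 Poisson processes, and $\tau_i=\min(\sigma_i,\sigma'_{L-i})$. The strong law gives
$$|\tau_i-i^*|\le\eta i^*+O_P(1).\tag{11}$$
Read backward from $\bar\tau$, the gaps and coins are again independent with the same laws. The strong law then gives
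$$\big|\bar\tau-\tau_i-|i-I|\big|\le\eta|i-I|+O_P(1).\tag{12}$$

By (10) and (11), $\log\sum_iN_i(t)=\alpha t+O_P(1)$ uniformly over $t\ge\bar\tau$. Also $\bar\tau\le(1+\eta)L/2+O_P(1)$. Since $\alpha b_0/2<1$, w.h.p. fewer than $n$ nodes are infected at time $\bar\tau$. Hence $G_n$ is connected, and the observation time $t$ satisfies $\alpha t=\log n+O_P(1)$. Substituting in (10)–(12) proves the lemma. ∎

## Appendix F: Proofs of Theorems 1 and 2

Fix $\delta>0$. There are $c_0\in(0,1/4)$ and an integer $H$ such that, for large $n$, the following hold together with probability at least $1-\delta$:

- $G_n$ is connected, and every end branch has size at least $2c_0n$.
- $\sum_{i^*\ge H}N_i\le c_0n$.
- $h(w)\le c_0n$ for each off-spine $w$ with $\operatorname{dist}(w,S^*)\ge H$.

Indeed, Lemma 5 gives the first two with some $H_0$ in place of $H$. For the third, apply (7) to the boundedly many branches with $i^*<H_0$, and enlarge $H$. In Appendices F–H we work on this event and let constants depend on $\delta$.

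Define
$$U(u,v,f)=\frac{W(u,v,f)}{nR(s_1\mid G_n)},\qquad \Sigma(u,v)=\sum_{f\in\rho(u,v)}U(u,v,f),\qquad U_i=U(s_1,s_2,f_i).$$
By (3), $C(u,v\mid G_n)/C(s_1\mid G_n)=\chi\frac n{n-1}\Sigma(u,v)$. Thus $\Sigma(\hat u,\hat v)\ge\frac12\max\Sigma$. Call the spine edge $f_i$ *inner* if $H<i\le L-H$, and *outer* otherwise.

**Lemma 6.** *(a) $R(u\mid G_n)\le K^{L+1}2^{-|u|}R(s_1\mid G_n)$.*

*(b) If $v\in T_w$ and $u\notin T_w$, then $U(u,v,f_w)\le K^{L+1}2^{-|u|}Q(w,v)$.*

*(c) Suppose $f_i$ separates $u$ and $s_1$ from $v$ and $s_2$. Then $U(u,v,f_i)\le K^L2^{-|u|-|v|}U_i$. If $f_i$ is inner, then also*
$$U(u,v,f_i)\le K\,2^{-\operatorname{dist}(u,s_1)-\operatorname{dist}(v,s_2)}\,U_i.$$

*(d) For $L\ge1$ and each fixed $\eta>0$, we have $|\log\max_iU_i-\alpha L^2/4|\le\eta L^2+O_P(L)$. For outer edges, $U_i\le e^{O_P(L)}$.*

*Proof.* We move the root of a tree step by step, using (2). For (a), the tree is $G_n$ and we start at $s_1$. For (b), it is $G_n\setminus T_w$ and we start at the spine node $x$ where $w$'s branch is attached. For (c), it is either side of $f_i$ and we start at its source.

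Each step leaves a whole end branch behind. In (a) and (b), a spine step leaves behind a source with at least two end branches, of which at most one meets $T_w$. For any other step, there are at least three end branches, and at most two contain the crossed edge or $T_w$. In (c), the walk enters at most one end branch of its starting source.

Each factor in (2) is therefore at most $1/(2c_0)$. It is at most $1/2$ when at most $c_0n$ nodes lie ahead. This holds for all but at most $H$ of the off-spine steps, and there are at most $L$ spine steps. For an inner cut, it holds for all but at most $H$ of all the steps. This proves (a) and (c). Part (b) follows by combining the same bound with (5) and with (a) at $x$.

For (d), the number of nodes on the $s_2$ side of any spine edge lies in $[2c_0n,n]$. So (4) gives
$$U_i=\frac{\Theta\,n^{L-1}}{Z_i},\qquad Z_i=\prod_{j=1}^{i-1}(N_j+\dots+N_{i-1})\prod_{j=i}^{L-1}(N_i+\dots+N_j),\tag{13}$$
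where $\Theta\in[(2c_0)^L,1]$ does not depend on $i$.

We have $Z_i\ge\prod_{j=1}^{L-1}N_j$ and $\sum_jj^*=\lfloor L^2/4\rfloor$, so Lemma 5(b) gives the upper bound. For $i=\lceil L/2\rceil$, the $j$th factor of $Z_i$ is at most $O_P(n)e^{-(\alpha-\eta)j^*}$, which gives the lower bound. For outer edges, use $Z_i\ge\min(N_{i-1},N_i)^{L-1}$ and Lemma 5(b). ∎

*Proof of Theorems 1 and 2(a).* Let $0\le L\le(1-\eta)L_n^*$. Lemma 4, applied to an end branch at $s_1$, gives w.h.p.
$$\max\Sigma\ge e^{\Delta_n}(\log n)^{-K}.\tag{14}$$
Since $\alpha L^2/4\le(1-\eta)^2\Delta_n$, Lemma 6(c) and (d) show that w.h.p. the spine cuts contribute at most $e^{(1-\eta)\Delta_n}$ to any $\Sigma(u,v)$.

Off-spine cuts therefore supply at least half of $\Sigma(\hat u,\hat v)$. Each has exactly one of the two estimates below it. Label the estimates so that the cuts above $\hat v$ supply at least a quarter. By Lemma 6(b),
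$$\tfrac18\max\Sigma\le K^{L+1}2^{-|\hat u|}\sum_{w:\,\hat v\in T_w}Q(w,\hat v).\tag{15}$$
Combining (14), (15) and Lemma 3(a) yields
$$\epsilon\,\big||\hat v|-\lambda\log n\big|\le K(L+\log\log n).$$
This gives the stated distance of $\hat v$ in both theorems.

If $L=0$, then (15) and Lemma 3(a) give $\max\Sigma\le Ke^{\Delta_n}(\log n)^4$. With (14), this proves the formula for the count. In addition, the sum in (15) equals $\Sigma(s,\hat v)\le\max\Sigma$, so $2^{|\hat u|}\le8K$. ∎

*Proof of Theorem 2(b).* Now $\Delta_n\le(1+\eta)^{-2}\alpha L^2/4$. By Lemmas 3(a) and 6, the off-spine and outer cuts contribute at most $e^{\Delta_n+O_P(L)}$ to any $\Sigma(u,v)$. By Lemma 6(d), this is negligible compared with $\Sigma(s_1,s_2)$. So w.h.p. the inner cuts contribute at least $\frac14\Sigma(s_1,s_2)$ to $\Sigma(\hat u,\hat v)$.

The same estimate, say $\hat u$, lies on the $s_1$ side of all these cuts. By Lemma 6(c), their contribution is at most
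$$K\,2^{-\operatorname{dist}(\hat u,s_1)-\operatorname{dist}(\hat v,s_2)}\,\Sigma(s_1,s_2).$$
Hence the total error is at most $\log_2(4K)$. ∎

## Appendix G: Proof of Theorem 3

The algorithm maximizes $\Psi(u,v,f)=(|A||B|/n^2)^\gamma\,U(u,v,f)$. By Lemmas 3(b) and 6(b), uniformly over off-spine cuts,
$$\Psi(u,v,f_w)\le O_P(1)\,K^{L+1}\zeta^{-|u|-|v|}.\tag{16}$$
By passing to subsequences, we may assume that $L$ is constant or tends to infinity.

*Constant $L$.* By Lemma 6(c) and (d), the bound (16) also holds for spine cuts. If $w$ is the root of an end branch at $s_1$, then $\Psi(s_1,w,f_w)\ge(2c_0)^{1+2\gamma}$. Hence $|\tilde u|+|\tilde v|=O_P(1)$. Since $\tilde f$ lies between $\tilde u$ and $\tilde v$, both claims follow.

*Growing $L$.* The weight $(|A||B|/n^2)^\gamma$ of a spine cut lies in $[(2c_0)^{2\gamma},1]$. By Lemma 6(d), w.h.p. $\max\Psi\ge e^{\alpha L^2/8}$. Off-spine and outer cuts have $\Psi\le e^{O_P(L)}$. Thus $\tilde f$ is an inner edge $f_i$. Since $U(\tilde u,\tilde v,f_i)\ge U_i$, Lemma 6(c) bounds the source errors by a constant.

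Comparing with the triple $(s_1,s_2,f_I)$ gives $U_i\ge cU_I$. By (13), this means $Z_i\le KZ_I$. By symmetry we may suppose that $i=I+k$ with $k\ge1$. Apply Lemma 5(c) with $\eta=1/10$, and call its uniform error term $Y\ge0$. For $j\ge I$,
$$N_j\ge N_Ie^{(\alpha-\eta)(j-I)-Y},\qquad N_I+\dots+N_j\le N_Ie^{(\alpha+\eta)(j-I)+Y+1}.$$
We compare the $j$th factors of $Z_i$ and $Z_I$.

- For $j<I$, the factor of $Z_i$ is larger.
- For $I\le j<i$, their ratio is at least $N_{i-1}/(N_I+\dots+N_j)$. The logarithms of these ratios sum to at least $\frac{\alpha-3\eta}2k(k-1)-(2Y+1)k$.
- For $j=i+l$ with $l\ge0$, the inverse ratio is at most $1+(N_I+\dots+N_{i-1})/N_j\le1+e^{a-l/2}$, where $a=2\eta k+2Y+1$. The logarithms of these bounds sum to at most $a^2+Ka$.

Therefore $\log(Z_i/Z_I)\ge k^2/4-O_P(1)\,k$, uniformly in $k$. Since $Z_i\le KZ_I$, we conclude that $k=O_P(1)$. ∎

## Appendix H: Proof of Theorem 4

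First let $L=0$, and put $\Lambda(S)=P(G_n\mid S)/P(G_n\mid s)$. Since $\Lambda(\hat S_{\rm ML})\ge1$, it suffices to show that, for some $\zeta>1$,
$$\Lambda(S)\le O_P(1)\,\zeta^{-\max_{v\in S}|v|}\quad\text{uniformly over }|S|\le2.\tag{17}$$
For singletons the likelihood is proportional to the count, so this is Lemma 6(a).

An infected set with $m$ nodes and $k$ components has $\alpha m+2k$ susceptible edges. For a sequence $\sigma$ from $\{u,v\}$, let $M(\sigma)$ be the position of the last interior node of $\rho(u,v)$, or 0 if there is none. There are two components until that step and one afterward. Only at that step can the new node be infected along two edges. Since $\prod_{m=2}^{M+1}\frac{\alpha m+2}{\alpha m+4}\le K(1+M)^{-2\beta}$, we obtain
$$\Lambda(u,v)\le\frac K{C(s\mid G_n)}\sum_\sigma(1+M(\sigma))^{-2\beta}.\tag{18}$$

If $u$ and $v$ are adjacent, then $C(u,v\mid G_n)\le C(u\mid G_n)$. If they are both children of a node $y$, then
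$$\frac{C(u,v\mid G_n)}{C(y\mid G_n)}=\frac{h(u)h(v)}{(n-1)(n-h(u)-h(v))}\le K,$$
because some end branch avoids both $T_u$ and $T_v$. In these two cases, (17) follows from (18) and Lemma 6(a).

In every other case, one of the two cuts compatible with $\sigma$ is an edge $f_w$ with $w\notin\{u,v\}$. The node $w$ is interior to the path, so $M(\sigma)$ is at least its position. In a uniformly random sequence compatible with $f_w$, the $h(w)-1$ non-source nodes of $T_w$ occupy a uniformly random set of positions. Thus $\mathbb P(M\le m)\le2mh(w)/n$.

With $\gamma=\min(2\beta,1/2)$, it follows that $\mathbb E M^{-2\beta}\le K(h(w)/n)^\gamma$. Hence
$$\Lambda(u,v)\le K\sum_{f_w\in\rho(u,v)}(h(w)/n)^\gamma\,U(u,v,f_w),$$
and Lemmas 6(b) and 3(b) give (17).

Now fix $L\ge1$. Choose $m$ so that $G_m$ is connected with probability at least $1-\delta$. There are finitely many possible connected values of $G_m$, and each has positive probability when $s_1$ is the only source. By the Markov property, for all $n\ge m$ and every set $\mathcal B$ of snapshots,
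$$\mathbb P_{S^*}(G_n\in\mathcal B)\le\delta+K_m\,\mathbb P_{s_1}(G_n\in\mathcal B).$$
So the one-source conclusion transfers to $S^*$. ∎

## Appendix I: Proof of Theorem 5

Here we put $\alpha=\mathbb ED-2$, $a=d_0-2$ and $t_0=\alpha^{-1}\log n$.

The number $Y(t)$ of susceptible edges in a branch is a Markov branching process. It has rate-1 lifetimes and bounded offspring $D-1\ge2$. For such a process, $e^{-\alpha t}Y(t)$ converges almost surely to a positive limit [11, Ch. III]. It is also bounded in every $L^p$, by induction from $\frac d{dt}\mathbb EY^p\le p\alpha\,\mathbb EY^p+K\,\mathbb EY^{p-1}$. The size of the branch lies between $c(Y-1)$ and $Y$. In particular, the time $t^*$ at which the process leaves the state $G_n$ is $t_0+O_P(1)$.

*Step 1: a stalk.* Fix an integer $r\ge1$, a number $0<\kappa<\alpha/(\alpha+ar)$, and a small $\delta>0$. A *stalk* is a downward path $u_0,u_1,\dots,u_r,v$ in $G_n$ with these properties:

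- The nodes $u_1,\dots,u_r,v$ have degree $d_0$ in $G$.
- Each of $u_1,\dots,u_r$ has only one infected child.
- $h(v)\ge n^\kappa$.

At time $(1-\kappa-2\delta)t_0$ there are w.h.p. at least $n^{1-\kappa-3\delta}$ susceptible edges, and the trees and clocks beyond them are independent. Beyond each edge, require three things. A path of $r+1$ nodes of degree $d_0$ is infected within unit time. The $ar$ side edges of its first $r$ nodes stay idle until time $(1+\delta)t_0$. Its last node has $n^\kappa$ infected descendants by time $(1-\delta)t_0$.

This has probability at least $c\,n^{-ar(\kappa+3\delta)/\alpha}$. For small $\delta$, the expected number of successes among these independent trials diverges. So w.h.p. $G_n$ contains a stalk.

*Step 2: the count.* Keeping only the cut $f_v$ in Lemma 1 gives
$$\frac{C(s,v\mid G_n)}{C(s\mid G_n)}\ge\frac{h(v)}{2n}\prod_{i=1}^r\frac{h(v)+i}{i}\ge\frac{n^{(r+1)\kappa-1}}{2\,r!}.$$
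By choosing $r$ large and $\kappa$ near its upper bound, we make $(r+1)\kappa$ arbitrarily close to $\alpha/a$. This proves the first inequality.

*Step 3: the likelihood.* Put $y_0=(1-\delta)\kappa t_0$. The age of a node is the time since its infection. Let $\mathcal F$ be the event that $t^*\le(1+\delta)t_0$ and that every node with $h\ge n^\kappa$ has age at least $y_0$ at time $t^*$.

By the $L^p$ bound and a union bound over the first $n$ infected nodes, the second condition fails with probability at most $Kn^{1-p\delta\kappa}$. Taking $p$ large gives $\mathbb P(\mathcal F)\to1$. Hence w.h.p. $\mathbb P(\mathcal F\mid G,G_n)\ge1/2$. Fix $G$ and a value $T$ of $G_n$ that has this property and contains a stalk.

Let $G(t)$ be the infected set at time $t$. Under any source set, the joint density of $\{G_n=T,\ t^*\in dt\}$ is $\mathbb P(G(t)=T)$ times the number of edges leaving $T$. It therefore suffices to compare, for $y_0\le t\le(1+\delta)t_0$, the probabilities
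$$\mathbb P_{\{s,v\}}(G(t)=T)\qquad\text{and}\qquad\mathbb P_s\big(G(t)=T,\ v\text{ has age at least }y_0\big).$$

Let $g(y)$ be the probability that the infected subtree of $v$ equals $T_v$ when $v$ has age $y$. The $a+1$ edges below $v$ may stay idle for an initial period $t-y$, so $g(t)\ge e^{-(a+1)(t-y)}g(y)$.

Condition on the clocks outside the subtree of $u_1$ and its parent edge. Let $b$ be the age of $u_0$ at time $t$ under the single source. The second probability vanishes unless the outside configuration matches $T$ and $b\ge y_0>1$. In that case it equals
$$\int_{b>y_1>\dots>y_r>y\ge y_0}e^{-(b-y)}\,e^{-a(y_1+\dots+y_r)}\,g(y)\,dy\,dy_1\cdots dy_r\ \le\ g(t)\,e^{-b+(a+1)t-a(r+1)y_0}.$$

With sources $\{s,v\}$, require that the edges $(u_0,u_1)$ and $(v,u_r)$ stay idle until time $t-1$. Require also that $u_1,\dots,u_r$ are infected in the remaining unit of time with their side edges idle, and that the subtree of $v$ equals $T_v$ at time $t$. The outside process is then unchanged, so the first probability is at least $c\,g(t)e^{-b-t}$.

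The ratio of the two bounds is $c\,e^{a(r+1)y_0-d_0t}$. Integrating over the outside clocks and over $t$ gives
$$\frac{P(T\mid s,v)}{P(T\mid s)}\ge c\,n^{[(1-\delta)a(r+1)\kappa-(1+\delta)d_0]/\alpha}.$$
The exponent can be made arbitrarily close to $1-d_0/\alpha$. This proves the second inequality.

*Step 4: the estimates escape.* A ball of fixed radius about $s$ contains boundedly many candidate sets. For each, the likelihood ratio to $s$ has expectation at most 1, and so is $O_P(1)$.

The count ratio is also $O_P(1)$. Every subtree rooted at a fixed node has size at least $n/O_P(1)$. Since all degrees are at least three, each denominator in (2) and (4) is at least the size of such a subtree.

When the corresponding exponent in the theorem is positive, the maximizer therefore w.h.p. has a node outside the ball. ∎
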